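# The Price of Reusing a Tensor Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching accelerates tensor decomposition by estimating each contraction $T(I,u,u)$ from a short summary of $T$. The analysis of Wang, Tung, Smola and Anandkumar needs error $\epsilon\|T\|_F$ along any fixed direction, and assumes a fresh sketch for every contraction. They conjectured that tools from differential privacy could remove this assumption. We determine the cost of keeping their guarantee for $Q$ adaptively chosen contractions. For $\epsilon\le n^{-1/2}$ and constant failure probability, the optimal sketch length is
$$\Theta\big(\min\{\sqrt Q/\epsilon^2,\ n/\epsilon^2,\ n^3\}\big).$$
The lower bound covers every linear sketch, every bit-string summary and every decoder. If the sketch is drawn using at most $Q/1000$ random bits, it holds without the first term of the minimum. At the accuracy used for the power method, hashing with bounded independence therefore needs either $\Omega(Q/\log n)$ independent sketches or total length $\Omega(n^3)$. Short seeds also damage scalar contractions: in high dimension, the best error from logarithmically many sketches of length $b$ is $b^{-1/4}$ up to logarithms, rather than $b^{-1/2}$.

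## 1 Introduction

Algorithms for CP decomposition spend most of their time on tensor contractions. Wang, Tung, Smola and Anandkumar [1] showed how to estimate contractions of an $n\times n\times n$ tensor from $B$ tensor sketches [2] of length $b$. Their Theorem 1 gives error $O(\|T\|_F/\sqrt b)$ for the scalar $T(u,u,u)$, for each entry of $T(I,u,u)$, and for the component of $T(I,u,u)$ along any fixed unit vector $w$.

The last bound, which we call the *directional guarantee*, drives their analysis of the tensor power method. There $w$ is an unknown eigenvector, and random initialization calls for relative error $O(1/n)$ [1, Lemmas 3 and 5].

These bounds hold for a fixed $u$, whereas each power iterate depends on earlier answers. The decomposition theorem of [1] therefore assumes independent sketches for all contractions. Its authors regard this as an artifact and conjecture that the adaptive query framework of [3] removes it [1, Section 4.2]. That framework protects estimates against arbitrary adaptive queries. We ask what such protection must cost, and obtain three answers.

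**The optimal length:** Keeping the directional guarantee for $Q$ queries costs a factor $\sqrt Q$, until the length reaches a saturation level that we identify. A Gaussian sketch matches this bound.

**Short seeds force fresh sketches:** With at most $Q/1000$ random bits, the length is already at the saturation level. For bounded-independence hashing with $B=O(\log n)$ and error $O(1/n)$, a session of $O(\log^2n)$ contractions suffices to force total length $\Omega(n^3)$.

**A fourth-root law for scalar contractions:** For the same sketches in high dimension, even the bound on $T(u,u,u)$ fails under reuse. Error $\epsilon$ takes length $\epsilon^{-4}$, up to logarithms.

These results rule out obtaining the conjecture from a general adaptive version of [1, Theorem 1]. They do not show that the power method's own iterates defeat a reused sketch. An analysis specific to that algorithm remains possible.

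**Related Works:** Differential privacy answers $Q$ adaptive scalar queries at cost $\tilde O(\sqrt Q/\epsilon^2)$ [4, 5]. For statistical queries, the lower bound against general mechanisms is $\Omega(\sqrt Q/\epsilon)$ [6]. The rate $\sqrt Q/\epsilon^2$ was known to be necessary for restricted mechanisms: those that are also accurate on the sample [7], and those that add noise [8]. The attack in [8], like our first one, has a single adaptive step. Such restrictions matter. Gribelyuk et al. [9] recently answered $Q$ adaptive norm queries with only $\tilde O(\sqrt Q/\epsilon+\epsilon^{-2})$ rows. We show that no such improvement exists for the directional guarantee.

Attacks on linear sketches [10, 11], including the near-optimal one of Cohen and Stemmer [12], choose the *sketched input* adaptively, and the responder sees that input only through the sketch. Here the tensor never changes and the decoder reads every query in full. We know of no earlier lower bound for this task beyond the nonadaptive ones.

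We borrow several tools. Price and Woodruff [13] used Gaussian noise to limit the information in a real-valued sketch. Learning to predict a system with a short secret goes back to Naor and Rothblum [14], and was used against Bloom filters in [15]. Our scalar lower bound uses a fingerprinting score in the divergence form of [16]. Our upper bounds adapt Gaussian noise addition [8, 17], sketch switching [18] and lazy updates with noisy thresholds [19].

## 2 Preliminaries

**Tensors.** Throughout, $T\in\mathbb R^{n\times n\times n}$ is symmetric, $[T(I,u,u)]_i=\sum_{j,k}T_{ijk}u_ju_k$, and $T(u,u,u)=\langle u,T(I,u,u)\rangle$. We write $\|\cdot\|$ for Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Information is measured in nats.

**Sketching schemes.** A scheme draws a secret seed $\omega$ and computes a sketch $s=s(T,\omega)$. It has *length* $m$ if $s\in\mathbb R^m$ is linear in $T$, or if $s\in\{0,1\}^m$ is an arbitrary function of $(T,\omega)$. It has *seed length* $r$ if $\omega$ takes at most $2^r$ values.

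A decoder knows $(\omega,s)$, receives unit vectors $u_1,\dots,u_Q$ one at a time, and returns answers $a_t\in\mathbb R^n$. Its time, memory and private coins are unlimited. An *analyst* is a randomized rule that chooses each query from the earlier answers, without access to $\omega$.

**Definition 1.** A scheme is *$(\epsilon,\delta,Q)$-reusable* if for every $T$, unit vector $w$, analyst and $t\le Q$,
$$\Pr\big[\,|\langle w,\ a_t-T(I,u_t,u_t)\rangle|>\epsilon\|T\|_F\,\big]\le\delta .$$

The analyst may depend on $T$ and $w$. As in [1], the decoder is not told $w$. For constant $\delta$, using a fresh tensor sketch for each query meets the definition with $m=O(Q/\epsilon^2)$ and $r=O(Q\log(n/\epsilon))$.

**Standard inequalities.** We use the following facts.

- **(F1)** If an event has probabilities $p$ and $p'$ under $\mu$ and $\mu'$, then $\mathrm{KL}(\mu\|\mu')\ge\max\{2(p-p')^2,\ p\ln(1/p')-\ln2\}$.
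- **(F2)** For $d\ge3$, a 1-Lipschitz function on the sphere $S^{d-1}$, or on $SO(d)$ with the Frobenius metric, exceeds its mean by $t$ with probability at most $e^{-cdt^2}$ [20].
- **(F3)** If $Z$ is a standard Gaussian matrix with $k$ columns and $F$ is fixed, then $\|FZ\|\le\|F\|_F+(\sqrt k+t)\|F\|$ with probability at least $1-e^{-t^2/2}$ [21, Section 10].

## 3 Hiding an adaptive query

This section gives the hard instance and the attack behind the directional lower bounds. All proofs are in Appendix A.

### 3.1 A tensor of random orthogonal blocks

**Lemma 1.** For $d\ge C$ there are orthogonal $d\times d$ matrices $V_1,\dots,V_K$, with $K\ge e^{cd^2}$, such that for $i\ne j$ and $y$ uniform on $S^{d-1}$,
$$\Pr[\langle V_iy,V_jy\rangle\ge1/2]\le e^{-cd}.$$

Put $n'=\lfloor n/3\rfloor$. Take an integer $d$ with $C\le d\le\min\{n',(24\epsilon)^{-2}\}$, and set
$$R=\min\big\{\lfloor (24\epsilon)^{-2}/d\rfloor,\ n'\lfloor n'/d\rfloor^2\big\}.$$
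Then
$$Rd^2\ge c\min\{d/\epsilon^2,\ n^3\}.\tag{1}$$

Choose $R$ disjoint $d\times d$ blocks in the slices of an $n'\times n'\times n'$ array. Fill block $j$ with
$$O_j+G_j,\qquad O_j=U_jV_{J_j}.$$
Here $U_j$ is Haar orthogonal, $J_j$ is uniform on $[K]$, and $G_j$ has $N(0,1/(576d))$ entries, all independent. Other entries are zero. Assign the three modes to disjoint subsets of $[n]$, and copy each entry to its six permuted positions. This defines a symmetric tensor $T$.

Write $U=(U_j)_j$, and let $\mathcal X$ denote all the randomness of this construction.

**Lemma 2.** For every scheme of length $m$, some block $j$ satisfies
$$\iota:=I(J_j;\omega,s\mid U)\le 288\,m/R.$$

Fix that block. Write $J=J_j$, $O=O_j$ and $O^{(i)}=U_jV_i$. By (1), it suffices to prove $\iota\ge cd^2$ for as large a $d$ as possible.

### 3.2 The disguised query

Suppose the block lies in slice $k$. For $y\in S^{d-1}$ placed on its column coordinates, let $u(y)=(y+e_k)/\sqrt2$. On the block's row coordinates, $T(I,u(y),u(y))$ equals $(O+G_j)y$.

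In the *reference experiment*, the queries are $u(y_1),\dots,u(y_Q)$ for independent uniform $y_t$. Let $z_t\in\mathbb R^d$ be the restriction of $a_t$ to the block's rows, and let $H_t=(y_1,z_1,\dots,y_t,z_t)$. This experiment is nonadaptive, but the decoder cannot distinguish it from the following attack.

> **Algorithm 1: A disguised query at time $t$**
> 1. Draw a uniform unit vector $w$ on the block's row coordinates.
> 2. Make $t-1$ reference queries, without using $w$.
> 3. Choose an orthogonal matrix $O'$ from $(\mathcal X,H_{t-1})$ and fresh coins.
> 4. Ask $u(y_t)$ with $y_t=O'^{\top}w$.

**Lemma 3.** Suppose the scheme is $(\epsilon,\delta,Q)$-reusable. For every $t\le Q$ and every rule for choosing $O'$ in step 3, the reference experiment satisfies
$$\Pr\big[\,|\langle O'y_t,\ z_t-Oy_t\rangle|>1/4\,\big]\le\delta+2e^{-d/2}.$$

We use two rules. The first samples $O'$ from the posterior of $O$. Every answer must then distinguish $O$ from a posterior sample, so every answer reveals new information about $O$. The second picks the candidate most likely to cause an error. When the seed is short, this forces the decoder to be accurate for every candidate, and its behavior then determines $O$.

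## 4 Error analysis

Assume $n,Q\ge C$, $\epsilon\le c$ and $e^{-Q}\le\delta\le1/4$. Put
$$\ell=\ln(1/\delta),\qquad m_\infty=\min\{n^3,\ n/\epsilon^2,\ 1/\epsilon^4\}.$$

### 4.1 The optimal sketch length

**Theorem 1.** Every $(\epsilon,\delta,Q)$-reusable scheme has length
$$m\ge c\min\{\sqrt{Q\ell}/\epsilon^2,\ m_\infty\}.$$

**Theorem 2.** There are linear $(\epsilon,\delta,Q)$-reusable schemes of each of the lengths

- (a) $O(\sqrt{Q\ell}/\epsilon^2)$,
- (b) $O((n+\ell)/\epsilon^2)$,
- (c) $O(\epsilon^{-4}\log(Q/\delta))$.

Storing $T$ takes length $n^3$. Hence for $\epsilon\le n^{-1/2}$ and $\ell\le n$, Theorem 1 is tight up to a constant factor in all four parameters. In the remaining cases it is tight up to $O(\log(Q/\delta))$. Theorem 2 concerns length only: its sketches are dense and lack the FFT speed of [1].

### 4.2 Sketches with short seeds

**Theorem 3.** Every $(\epsilon,1/4,Q)$-reusable scheme with seed length $r\le Q/1000$ has length $m\ge c\,m_\infty$.

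Fresh sketches show that the threshold on $r$ is tight up to $O(\log(n/\epsilon))$ whenever $Q/\epsilon^2\ll m_\infty$.

The variance calculations in [1] need only $O(1)$-wise independent hashes and signs. With this usual implementation and $b\le n^3$, the $B$ sketches have seed length $O(B\log n)$ and real length at most $2Bb$.

**Corollary 1.** Suppose these sketches, with any decoder, are $(O(1/n),1/4,Q)$-reusable. Then
$$B=\Omega(Q/\log n)\qquad\text{or}\qquad Bb=\Omega(n^3).$$

If the hashes and signs are fully independent, Theorem 1 still gives $Bb=\Omega(n^2\min\{\sqrt Q,n\})$.

Our last result involves no hidden direction. Say a scheme *answers $Q$ scalar contractions* if, for every $T$ and analyst, with probability at least $0.99$ all its estimates of $T(u_t,u_t,u_t)$ have error at most $\epsilon\|T\|_F$.

**Theorem 4.**

- (a) Let $n\ge\epsilon^{-6}$ and $Q\ge\epsilon^{-2}$. A linear scheme of seed length $r\ge1$ that answers $Q$ scalar contractions has $m\ge c/(\epsilon^4r^2)$.
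- (b) With a suitable decoder, $B=O(\log Q)$ tensor sketches of length $b=O(\epsilon^{-4}\log^2(Q/\epsilon))$ answer $Q$ scalar contractions.

In the range of (a), with $Q$ polynomial in $n$ and logarithmically many sketches, the optimal $b$ is therefore $\epsilon^{-4}$ up to factors polylogarithmic in $n$.

## 5 Conclusion

The contraction guarantee behind the sketched tensor power method cannot be made adaptive for free. Its optimal cost is a factor $\sqrt Q$ until saturation. With bounded-independence hashing, staying below saturation requires nearly one independent sketch per query. It remains open whether an FFT-based sketch with a long seed attains Theorem 2(a), and whether the power method's particular queries avoid the cost.

## Appendix A: Proofs

### A.1 Proofs of the lemmas

*Proof of Lemma 1.* On $SO(d)$ the trace has mean zero and is $\sqrt d$-Lipschitz. By (F2) it is at least $d/4$ with probability at most $e^{-cd^2}$. A union bound over independent Haar samples gives $e^{cd^2}$ matrices, for a smaller $c$, with $\mathrm{tr}(V_i^\top V_j)<d/4$ whenever $i\neq j$. The function $y\mapsto\langle V_iy,V_jy\rangle$ is 2-Lipschitz on the sphere and has mean below $1/4$. Apply (F2) again. ∎

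*Proof of Lemma 2.* The indices $J_j$ are independent of each other and of $(\omega,U)$. Therefore
$$\sum_jI(J_j;\omega,s\mid U)\le I(J_1,\dots,J_R;s\mid\omega,U).$$
For a bit string, the right side is at most $m\ln2$.

For a linear sketch, stack the entries of the $O_j$ into $\mu\in\mathbb R^{Rd^2}$ and those of the $G_j$ into $g$. Given $\omega$, the sketch is a function of $P(\mu+g)$ for an orthogonal projection $P$ of rank at most $m$. Put $\tau^2=1/(576d)$. The mutual information is at most
$$\mathbb E\,\mathrm{KL}\big(N(P\mu,\tau^2P)\,\|\,N(0,\tau^2P)\big)=\frac{\mathbb E\|P\mu\|^2}{2\tau^2}.$$
The $O_j$ are independent Haar matrices, so $\mathbb E\mu\mu^\top=I/d$. The display is thus at most $288m$. ∎

*Proof of Lemma 3.* For each value of $(\mathcal X,w)$, steps 2–4 of Algorithm 1 define an analyst. Averaging Definition 1 over $(\mathcal X,w)$ and using $w=O'y_t$ gives
$$\Pr\big[\,|\langle O'y_t,\ z_t-(O+G_j)y_t\rangle|>\epsilon\|T\|_F\,\big]\le\delta\tag{2}$$
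in the attack.

The vector $w$ is unused before step 4. Conditional on $\mathcal X$, $\omega$, the decoder's coins, the earlier interaction and $O'$, the vector $y_t=O'^\top w$ is therefore uniform. So all the variables in (2) have the same joint law as in the reference experiment, and (2) holds there too.

By (F3), $\|G_j\|\le1/8$ except with probability $e^{-d/2}$. By Gaussian concentration, the stacked noise has norm at most $\sqrt{Rd}/12$ except with probability $e^{-Rd^2/2}$. In that case
$$\epsilon\|T\|_F\le\epsilon\sqrt6\cdot\tfrac{13}{12}\sqrt{Rd}\le3\epsilon\sqrt{Rd}\le1/8.$$
Combining these bounds with (2) proves the lemma. ∎

### A.2 Proof of Theorem 1

Take $d=\lfloor\min\{\sqrt{Q\ell},\,n',\,(24\epsilon)^{-2}\}\rfloor$, which exceeds any desired absolute constant under our assumptions. By Lemma 2 and (1), it suffices to show $\iota\ge cd^2$. We may assume $\iota\le(\ln K)/100$.

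Work in the reference experiment. Its transcript is generated from $(\omega,s)$ and independent coins, so
$$\sum_{t=1}^QI(J;y_t,z_t\mid U,H_{t-1})=I(J;H_Q\mid U)\le\iota.\tag{3}$$

Fix $t$, and let $\pi$ be the posterior of $J$ given $(U,H_{t-1})$. Call an index $i$ *heavy* if $\pi(i)>K^{-1/2}$. There are at most $\sqrt K$ heavy indices, so an independent uniform index is heavy with probability at most $K^{-1/2}$. By (F1) and (3),
$$\Pr[J\text{ is heavy}]\le\frac{\iota+\ln2}{\frac12\ln K}\le0.03.$$

Draw $J'\sim\pi$ with fresh coins. Then
$$I(J;y_t,z_t\mid U,H_{t-1})=\mathrm{KL}\big(\mathrm{law}(U,H_t,J)\,\|\,\mathrm{law}(U,H_t,J')\big).\tag{4}$$
Say that $i$ *passes* if it is not heavy and $\langle O^{(i)}y_t,z_t\rangle\ge3/4$. This event is determined by $(U,H_t,i)$. Lemma 3 with $O'=O$ gives
$$p:=\Pr[J\text{ passes}]\ge1-\delta-2e^{-d/2}-0.03\ge2/3.$$

Now take $O'=O^{(J')}$. If $J'$ passes, at least one of three events occurs.

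1. $J'=J$ and this index is not heavy. This has probability at most $K^{-1/2}$.
2. $J'\ne J$ and $\langle O'y_t,Oy_t\rangle\ge1/2$. Since $y_t$ is independent of $(O,O')$, Lemma 1 bounds the probability by $e^{-cd}$.
3. $\langle O'y_t,z_t-Oy_t\rangle>1/4$. Lemma 3 bounds the probability by $\delta+2e^{-d/2}$.

Hence $p':=\Pr[J'\text{ passes}]\le\delta+e^{-cd}\le1/3$. By (F1), the quantity (4) is at least
$$\max\{2/9,\ \tfrac23\ln(1/p')-\ln2\}\ge c\min\{\ell,d\}.$$
Summing in (3) gives $\iota\ge cQ\min\{\ell,d\}$. Finally, $d^2\le Q\ell$ and $d\le\sqrt{Q\ell}\le Q$, so $\iota\ge cd^2$. ∎

### A.3 Proof of Theorem 2

The decoders below scale with $T$, so assume $\|T\|_F=1$. Let $s=G\,\mathrm{vec}(T)$ for a standard Gaussian matrix $G$ with $m\ge C\ell$ rows. Put
$$\hat T=G^\top s/m,\qquad \rho=\|s\|^2/m,\qquad \sigma=\|s\|/m.$$
Splitting each row of $G$ along $T$ and $T^\perp$ shows that $\hat T=\rho T+\sigma\Xi$, where $\Xi$ is standard Gaussian on $T^\perp$ and independent of $s$.

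Fix $w$. Let $\mathcal W=\{w\otimes M:M\in\mathbb R^{n\times n}\}$, $\mathcal V=\mathcal W\cap T^\perp$ and $\xi=P_{\mathcal V}\Xi$. The codimension of $\mathcal V$ in $\mathcal W$ is at most one. Chi-square and Gaussian tails show that, except with probability $\delta/3$, we have $|\rho-1|\le0.1$ and
$$|\langle\hat T-T,q\rangle-\sigma\langle\xi,q\rangle|\le C\sqrt{\ell/m}\quad\text{for all }q\in\mathcal W\text{ with }\|q\|_F\le1.\tag{5}$$
In particular $\sigma\le2/\sqrt m$. To control the remaining term, condition on $s$, $\Xi-\xi$ and the analyst's coins. The vector $\xi$ stays standard Gaussian on $\mathcal V$.

**(a)** Put $\kappa=(Q/\ell)^{1/4}\ge1$. Answer $\hat T(I,u_t,u_t)+\sigma\kappa\gamma_t$ with fresh $\gamma_t\sim N(0,I_n)$. Condition also on the parts of the $\gamma_t$ orthogonal to $w$. The answer to $u_t$ is then determined by
$$o_t=\langle\xi,q_t\rangle+\kappa\langle w,\gamma_t\rangle,\qquad q_t=P_{\mathcal V}(w\otimes u_t\otimes u_t).$$
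By (5), its error along $w$ is at most $\sigma|o_t|+C\sqrt{\ell/m}$.

Each $q_t$ is determined by $o_1,\dots,o_{t-1}$. So the posterior of $\xi$ after $t$ answers is Gaussian, say $N(\mu_t,\Sigma_t)$, with $\mu_0=0$ and $\Sigma_0=I$. Put $v_t^2=q_t^\top\Sigma_{t-1}q_t+\kappa^2$ and $h_t=\Sigma_{t-1}q_t/v_t$. Gaussian conditioning gives
$$o_t=\langle\mu_{t-1},q_t\rangle+v_t\zeta_t,\qquad \mu_t=\mu_{t-1}+\zeta_th_t,\qquad \Sigma_t=\Sigma_{t-1}-h_th_t^\top,$$
where $\zeta_t$ is standard normal given the past.

The matrix $A_t=\sum_{i\le t}h_ih_i^\top$ satisfies $A_t\preceq I$ and $\mathrm{tr}A_t\le Q/\kappa^2$. For fixed $g$, the process $\exp(\langle g,\mu_t\rangle-g^\top A_tg/2)$ is a martingale with mean one. Integrating over a standard Gaussian $g$ (the method of mixtures) yields
$$1=\mathbb E\,\frac{\exp(\frac12\mu_t^\top(I+A_t)^{-1}\mu_t)}{\det(I+A_t)^{1/2}}\ge e^{-Q/(2\kappa^2)}\,\mathbb E\,e^{\|\mu_t\|^2/4}.$$
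Markov's inequality and $v_t\le\sqrt2\kappa$ now give, except with probability $\delta/3$,
$$|o_t|\le C(\sqrt Q/\kappa+\kappa\sqrt\ell)\le C(Q\ell)^{1/4}.$$
So $m=O(\sqrt{Q\ell}/\epsilon^2)$ suffices.

**(b)** Answer $\hat T(I,u_t,u_t)$. Adding at most one independent Gaussian coordinate turns $\xi$ into $w\otimes Z$ for a standard Gaussian $n\times n$ matrix $Z$. By (F3),
$$\sup_{\|u\|=1}|\langle\xi,w\otimes u\otimes u\rangle|\le C\sqrt{n+\ell}$$
except with probability $\delta/3$. Combine this with (5).

**(c)** Let $X$ and $\hat X$ be the $n\times n^2$ unfoldings of $T$ and $\hat T$. We first build a linear *tester*. For a fixed $q$ with $\|q\|\le1$, it should report "large" if $\|Xq\|\ge\epsilon/2$ and "small" if $\|Xq\|\le\epsilon/100$.

Store $FX^\top g$, where $g$ and $F$ are standard Gaussian and $F$ has $p=\lceil10^5/\epsilon^2\rceil$ rows. The number $\langle FX^\top g,Fq\rangle/p$ estimates $\langle g,Xq\rangle\sim N(0,\|Xq\|^2)$ with mean square error at most $2/p$. Its error is thus at most $\epsilon/50$ with probability at least $0.95$. Comparing its modulus with $\sqrt\rho\,\epsilon/16$ gives a correct report with probability at least $3/4$. A majority of $O(\log(Q/\delta))$ repetitions fails with probability at most $\delta/(3Q^2)$.

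Keep $k=\lceil10^4/\epsilon^2\rceil$ independent testers and a subspace $L\subseteq\mathbb R^{n^2}$, initially zero. On query $u$, put $q=u\otimes u$ and test $q'=q-P_Lq$. If the report is "large", add $q'$ to $L$ and move to the next tester. Then answer $\hat XP_Lq$. Stop enlarging $L$ if the testers run out.

The vectors shown to a tester are a prefix of the sequence that would arise if it always reported "small". That sequence is independent of the tester. At most $Q$ testers are used, so all reports are correct except with probability $\delta/3$. In that case the added vectors are orthogonal, have norm at most one, and satisfy $\|Xq'\|>\epsilon/100$. Since $\|X\|_F=1$, there are fewer than $k$ of them. At every answer, $\|X(q-P_Lq)\|\le\epsilon/2$.

Condition also on the testers. The answers depend on $\xi$ only through its projection onto $L'=P_{\mathcal V}(w\otimes L)$. Each new direction of $L'$ is therefore chosen before the corresponding coordinate of $\xi$ is revealed. By Gram–Schmidt, $\|P_{L'}\xi\|^2$ is dominated by a $\chi^2_k$ variable. With (5), the error along $w$ is at most $\epsilon/2+C\sqrt{(k+\ell)/m}$, with total failure probability at most $\delta$. Take $m=C(k+\ell)/\epsilon^2$ and add the lengths of the testers. ∎

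### A.4 Proof of Theorem 3

Take $d=\lfloor\min\{n',(24\epsilon)^{-2}\}\rfloor$. Again it suffices to show $\iota\ge cd^2$. In the reference experiment,
$$\sum_{t=1}^QI(\omega;y_t,z_t\mid\mathcal X,H_{t-1})\le r\ln2.$$
Fix a time $t$ whose term is at most $r\ln2/Q$.

Let $P$ be the law of $(y_t,z_t)$ given $(\mathcal X,\omega,H_{t-1})$, and let $\bar P$ be its law given $(\mathcal X,H_{t-1})$. By Pinsker's and Jensen's inequalities,
$$\mathbb E\,d_{\rm TV}(P,\bar P)\le\sqrt{r\ln2/(2Q)}\le0.02.$$
The decoder accesses $\mathcal X$ only through $s$, so $P$ is a function of $(\omega,s,H_{t-1})$. Under $P$, the vector $y_t$ is uniform.

For a law $P$ of $(y,z)$ and an index $i$, define
$$f(P,i)=\max_{i'\in[K]}P\big[\,|\langle O^{(i')}y,\ z-O^{(i)}y\rangle|>1/4\,\big].$$
The maximizer in $f(\bar P,J)$ is a function of $(\mathcal X,H_{t-1})$, so it is a legal choice in Lemma 3. Hence $\mathbb Ef(\bar P,J)\le1/4+2e^{-d/2}$, and so $\mathbb Ef(P,J)\le0.3$. By Markov's inequality, $f(P,J)<0.4$ with probability at least $1/4$.

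At most one index $i$ can satisfy $f(P,i)<0.4$. Indeed, suppose $i_1\ne i_2$ both do, and take $i'=i_1$ for both. With $P$-probability above $0.2$, the number $\langle O^{(i_1)}y,z\rangle$ is within $1/4$ of both $1$ and $\langle O^{(i_1)}y,O^{(i_2)}y\rangle$. The latter is then at least $1/2$, contradicting Lemma 1.

So a function of $(U,\omega,s,H_{t-1})$ recovers $J$ with probability at least $1/4$. Given $(U,\omega,s)$, the transcript is independent of $J$. Thus (F1) gives
$$\iota=I(J;\omega,s,H_{t-1}\mid U)\ge\tfrac14\ln K-\ln2\ge cd^2.\qquad∎$$

### A.5 Proof of Theorem 4(a)

Embed $\bar x\in\mathbb R^{n-1}$ by $T_{inn}=T_{nin}=T_{nni}=\bar x_i$. For a unit vector $q$, the query $u=(q+e_n)/\sqrt2$ has $T(u,u,u)=3\langle\bar x,q\rangle/2^{3/2}$. The scheme therefore estimates $\langle\bar x,q\rangle$ to within $2\epsilon\|\bar x\|$.

Put $k=\lfloor(1200\epsilon)^{-2}/r\rfloor$. Clearly $m\ge1$, so it suffices to refute $m\le c_1k^2$ for a sufficiently small constant $c_1$. Assume this inequality, which also forces $k$ to be large.

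Let $N=2k^3$. Let $\bar x$ consist of $r$ independent standard Gaussian blocks in $\mathbb R^N$, padded with zeros. We run $r$ phases of $k$ queries, one phase per block. This fits the bounds on $n$ and $Q$. We show that each phase reveals more than one nat about the seed.

**One phase.** Let $H$ record the blocks, analyst's coins and answers of all earlier phases, and let $\nu$ be the law of $\omega$ given $H$. Write $x$ for the current block. Let $S_\omega$ have at most $m$ orthonormal rows, spanning the rows of the part of the sketch that acts on $x$.

The matrix $\bar P=\mathbb E_\nu S_\omega^\top S_\omega$ has trace at most $m$. Let $M$ project onto its $N/2$ lowest eigenvectors, so that
$$\|M\bar PM\|\le2m/N\le1/k.\tag{6}$$
Draw $\theta$ uniformly from $S^{k-1}$, and draw standard Gaussians $g\in\mathbb R^N$ and $Z\in\mathbb R^{N\times k}$. Set
$$v=(x+g)/\sqrt2,\qquad A=M\big(Z(I-\theta\theta^\top)+v\theta^\top\big).$$
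Query the normalized columns of $A$.

Write $S=S_\omega$ and $y=Sx$. Let $\mathcal F$ consist of $\omega$, $y$, $H$, the other blocks and the decoder's coins. Earlier phases depend on $x$ only through $y$. Hence $x\sim N(S^\top y,I-S^\top S)$ given $\mathcal F$, and $\mathbb E\|y\|^2\le m$. It follows that
$$\mathbb E\|Fx\|^2\le2m\tag{7}$$
for every $F$ with at most $m$ rows and $\|F\|\le1$ that is chosen from $\mathcal F$ and fresh coins.

**The answers locate $\theta$.** Resampling the component $Sx$ writes $x$ as a standard Gaussian independent of $\mathcal F$, plus a vector of mean square norm at most $2m$. Since $m,k\ll N$, with probability at least $0.99$,
$$v^\top Mx\ge N/3,\quad \|Z^\top Mx\|\le N/100,\quad \|A\|\le3\sqrt N,\quad \|\bar x\|\le2\sqrt{rN}.$$
On this event, accurate answers determine
$$A^\top x=(v^\top Mx)\theta+(I-\theta\theta^\top)Z^\top Mx$$
to within $12\epsilon\sqrt{kr}\,N\le N/100$. Normalize this estimate to a unit vector $\hat\theta$, which is a function of $(\mathcal F,A)$. Then $\alpha:=\langle\hat\theta,\theta\rangle\ge0.9$ with probability at least $0.98$.

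**The true seed has a large score.** Put $D=SA/\sqrt2$ and $\Lambda_\omega=I-S_\omega MS_\omega^\top/2\succeq I/2$. Given $(\mathcal F,\theta)$, the matrix $A$ differs in law from a standard Gaussian on the range of $M$ only through $A\theta=Mv$. For fixed $S$ and $M$, the conditional law of $Sx$ given $Mv$ is $N(SMv/\sqrt2,\Lambda_\omega)$. By Bayes' rule, the density of $\theta$ given $(\mathcal F,A)$ is therefore proportional to $e^{L(\theta)}$, where
$$L(\theta)=-\tfrac12(y-D\theta)^\top\Lambda_\omega^{-1}(y-D\theta).$$

The tangent field $f(\theta)=\hat\theta-\alpha\theta$ has norm at most one and spherical divergence $-(k-1)\alpha$. Let $\partial_f$ denote differentiation along $f$, and set
$$\Psi=\partial_fL,\qquad \Delta=\Psi-(k-1)\alpha.$$
Integration by parts on the sphere gives $\mathbb E\Delta^2=-\mathbb E\,\partial_f\Delta$. We have $\partial_f\alpha=\|f\|^2$ and $\partial_ff=-\|f\|^2\theta-\alpha f$. Consequently
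$$\mathbb E\Delta^2\le\mathbb E\big[\|\nabla^2L\|+2\|\nabla L\|\big]+k\le C\,\mathbb E\big[\|D\|^2+\|y\|^2\big]+k\le C(m+k),$$
where the last step uses (F3) and (7). By Chebyshev's inequality, $|\Delta|\le k/4$ with probability at least $0.98$. Hence $\Psi\ge k/2$ with probability at least $0.9$.

**A resampled seed has a small score.** Since $f\perp\theta$, we can write
$$\Psi=\Psi(\omega)=\tfrac1{\sqrt2}\langle Zf,\ MS_\omega^\top p_\omega\rangle,\qquad p_\omega=\Lambda_\omega^{-1}S_\omega(x-Mv/\sqrt2).$$
Given $H$ and the record of the current phase, this formula defines a score for every seed. Draw $\omega'\sim\nu$ with fresh coins. By (7), $\mathbb E\|p_{\omega'}\|^2\le Cm$.

Let $h=MS_{\omega'}^\top p_{\omega'}/\|p_{\omega'}\|$, with $h=0$ if $p_{\omega'}=0$, and let $\Gamma=\mathbb E_{\omega'}hh^\top$. This matrix is independent of $Z$. It satisfies $\mathrm{tr}\,\Gamma\le1$ and $\Gamma\preceq M\bar PM$. By (6) and (F3),
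$$\mathbb E\langle Zf,h\rangle^2\le\mathbb E\|\Gamma^{1/2}Z\|^2\le C.$$
Two applications of Markov's inequality give $|\Psi(\omega')|\le C\sqrt m<k/2$ with probability at least $0.9$.

As in (4), fact (F1) now yields
$$I(\omega;\text{record of the phase}\mid H)\ge2(0.8)^2>1.$$
Summing over the $r$ phases gives more than $r$ nats about $\omega$, whose entropy is at most $r\ln2$. This is a contradiction. ∎

### A.6 Proof of Theorem 4(b)

A separate tensor sketch of constant length estimates $\|T\|_F$ within a factor two with probability $0.999$. After rescaling, we may assume $\|T\|_F\le1$ and aim for absolute error $\epsilon$. By [1, Theorem 1], with $B=O(\log Q)$ the median estimate $\hat a$ for a fixed query has error at most $\gamma=C/\sqrt b$, except with probability $0.001/Q$.

Put
$$k=\lfloor16/\epsilon^2\rfloor+1,\qquad \lambda=\frac{\epsilon}{4\ln(2000(Q+k))},\qquad \phi(x)=\frac1{1+e^{-x}}.$$
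The decoder keeps a tensor $W$, initially zero. On query $u$ it computes $e=\hat a-W(u,u,u)$. For $\eta=+1$ and then $\eta=-1$, it tosses a coin with heads probability $\phi((\eta e-\epsilon/2)/\lambda)$. On heads it adds $\eta(\epsilon/4)u^{\otimes3}$ to $W$ and restarts the query. After two tails it answers $W(u,u,u)$. It aborts at the $k$th heads overall, so there are at most $2(Q+k)$ tosses.

Consider an *ideal* run that uses $T(u,u,u)$ in place of $\hat a$. With probability at least $0.999$, no heads occurs with $\eta e\le\epsilon/4$ and no tails occurs with $\eta e\ge3\epsilon/4$. Each update then lowers $\|T-W\|_F^2$ by at least $\epsilon^2/16$, so the run does not abort and all answers are accurate. The ideal queries are independent of the $B$ sketches. So with probability at least $0.999$, all their median estimates are within $\gamma$ of the truth.

Next consider a *clipped* run, in which $\hat a$ is clipped to within $\gamma$ of the truth. Shifting the argument of $\phi$ by $h$, with $|h|\le1$, changes a coin of heads probability $p$ by at most $2ph^2$ in KL divergence. The heads probabilities in the ideal run sum to at most $k$ in expectation. For every seed, the chain rule therefore gives
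$$\mathrm{KL}(\text{ideal}\,\|\,\text{clipped})\le2k(\gamma/\lambda)^2\le10^{-6}$$
when $b=C\epsilon^{-4}\log^2(Q/\epsilon)$.

By Pinsker's inequality, with probability at least $0.997$ the clipped run is accurate and never clips. On that event it coincides with the real run. Including the norm estimate, the success probability exceeds $0.99$. ∎
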